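# A note on feasibility restoration and the rate of convergence of Benders Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

A variant of Benders Decomposition with feasibility restoration is given for smooth convex programs over compact polyhedra. If the whole problem satisfies Slater's condition, it finds a feasible point and a lower bound with gap at most $\epsilon$ after $O(\epsilon^{-2/3}\ln^{1/3}(1/\epsilon))$ subproblems. The usual Benders subproblems may be infeasible or have no multipliers. The constant depends on bounds for the derivatives, the diameters, the initial gap and the Slater margin, and logarithmically on the number of constraints, but not otherwise on the dimension. The exponent $2/3$ is optimal among deterministic methods which access the coupling matrix only through matrix-vector products. Without any constraint qualification, an $\epsilon$-feasible, $\epsilon$-optimal point or a proof of infeasibility is obtained at the cost of one more logarithmic factor.

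**Keywords:** Convex Programming, Benders Decomposition, Feasibility Restoration, Level Methods, Complexity.

## 1 Introduction

This note asks how many subproblems Benders Decomposition [4] must solve when their feasibility cannot be taken for granted. The problem of interest is

$$
(P)\quad\begin{cases}\underset{x,y}{\text{minimize}} & f(x,y)\\ \text{subject to} & c_i(x,y)\le 0,\quad i=1,\dots,m\\ & (x,y)\in W:=X\times Y,\end{cases}
$$

with complicating variables $y\in\mathbb R^n$. We write $w=(x,y)$ and denote the optimal value by $f^*$. All norms are Euclidean. Unless stated otherwise, the assumptions are those of Grothey, Leyffer and McKinnon [5].

**A1** The functions $f,c_1,\dots,c_m$ are convex and of class $C^2$.

**A2** The sets $X$ and $Y$ are nonempty polytopes.

**A3** Some $w^0\in W$ and $\sigma>0$ satisfy $c_i(w^0)\le-\sigma$ for all $i$.

For fixed $\hat y\in Y$ the Benders subproblem is

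$$
(S(\hat y))\qquad v(\hat y):=\min\{f(x,\hat y): c(x,\hat y)\le 0,\ x\in X\}.
$$

Its multipliers give an affine underestimator of $v$, called a cut, and a master problem uses the cuts to select the next $\hat y$. Assumption **A3** concerns only $(P)$, so $(S(\hat y))$ may be infeasible or lack multipliers.

It is shown in [5] that the classical feasibility cuts can then lead to a non-optimal limit. The remedy proposed there is a feasibility restoration, which takes a further cut from a subproblem whose constraints are relaxed by at least a fixed $\epsilon_1>0$. Theorem 3.1 of [5] asserts convergence to an optimal solution. However, as Remark 3.3 of that paper points out, the proof only bounds the error by $\epsilon_1$ times a bound on the multipliers, and this product need not be small. No rate is given, and a feasible point is guaranteed only in the limit. A related difficulty in outer approximation is studied by Tamm and Kronqvist [15].

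Dimension-free rates are known for other cutting plane schemes. Level methods need $O(\epsilon^{-2})$ subproblems if $v$ is finite and Lipschitz [10], which can be arranged by an exact penalty. Smoothing [14] reduces this to $O(\epsilon^{-1})$; see Lan [9] for two-stage problems with complete recourse. To our knowledge, this is the best exponent previously available for decomposing $(P)$.

Recently Karmarkar, O'Carroll and Sidford [6] solved bilinear games over a ball and a simplex with $\epsilon^{-2/3}$ matrix-vector products, up to logarithms. This matches a lower bound of Kornowski and Shamir [7]. Such games have neither nonlinear constraints nor a general subproblem to be solved at fixed $y$.

Here the exponent $2/3$ is obtained for every problem satisfying **A1**–**A3**. The method changes both the restoration and the master problem of [5]. It remains a decomposition: each iteration fixes $y$, solves one problem in $x$ which separates into the same blocks as $(S(\hat y))$, and adds one cut.

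The rate is expressed through the following constants. Let $D>0$ bound the diameter of $Y$, and let $H$ be a Lipschitz constant of $\nabla_yf(x,\cdot)$ on $Y$, uniformly in $x\in X$. Let $G>0$ be such that, for all $i$, all $w,w'\in W$ and all $t\in[0,1]$,

$$
\|\nabla_yc_i(w)\|\le G,\qquad \|\nabla_yc_i(w)-\nabla_yc_i(w')\|\le tG\quad\text{if } w-w'\in t(W-W). \tag{1}
$$

These constants exist by **A1** and **A2**. The second part of (1) holds once $G$ exceeds the diameter of $W$ times a Lipschitz constant of $\nabla_yc_i$, and it is trivial if $c_i(x,y)=a_i(x)+b_i^Ty$. Finally, let $L^0\le\min_Wf$, and suppose that $\Delta:=f(w^0)-L^0>0$, since otherwise $w^0$ is optimal. Minimizing a linearization of $f$ over $W$ gives such an $L^0$.

Section 2 presents a family of examples which limits the attainable rate. Section 3 describes the new restoration and proves the main result, Theorem 3.1. Section 3.2 shows how to find $w^0$ and what remains true without **A3**.

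## 2 Limits on the rate of convergence

Let $B$ be an $m\times n$ matrix whose rows $b_i^T$ have norm at most one. Fix a polytope $Y$ which contains the unit ball and lies in the ball of radius two. Consider

$$
(P_B)\quad\begin{cases}\underset{x,y}{\text{minimize}} & x\\ \text{subject to} & -b_i^Ty-x\le 0,\quad i=1,\dots,m\\ & x\in[-3,3],\ y\in Y.\end{cases}
$$

Assumptions **A1**–**A3** hold with $w^0=(3,0)$, $\sigma=3$, $\Delta=6$, $G=1$, $D=4$ and $H=0$, whatever the size of $B$. Define $\beta(B)=\max_{\|y\|\le1}\min_ib_i^Ty$. We use the following results, which are Theorems 4.1 and 5.1 of [7] for the Euclidean ball.

**Lemma 2.1 (Kornowski and Shamir)** Consider a deterministic algorithm which makes $k$ queries about $B$ and then returns a vector $y$.

(a) Suppose that a query returns a chosen row of $B$ and a chosen product $Bu$, and let $m=k+1$ and $n>4k+32\ln(4k)$. Then there is a matrix $B$ as above with $\beta(B)\ge(k+1)^{-1/2}$ for which $\min_ib_i^Ty\le0$.

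(b) Suppose that a query returns two chosen products $Bu$ and $B^Tp$. There is an absolute constant $C$ such that, if $k>C$, $n>Ck$ and $m>Ck^2\ln k$, then $\min_ib_i^Ty\le0$ for some matrix $B$ as above with
$$\beta(B)\ge\frac1{Ck\big(\sqrt{k\ln(mn)}+\ln(mn)\big)}.$$

**Lemma 2.2** Consider the task of finding $y\in Y$ with $v(y)\le f^*+\epsilon$ in $(P_B)$. The following worst-case bounds hold as $\epsilon\to0$, with $m$ and $n$ polynomial in $1/\epsilon$.

(a) A deterministic method which learns $B$ only from the constraint values and cuts of the subproblems $(S(\hat y))$ needs $\Omega(\epsilon^{-2})$ subproblems, for a suitable choice of optimal multipliers.

(b) A deterministic method which learns $B$ only from products with $B$ and $B^T$ needs $\Omega(\epsilon^{-2/3}/\ln^{1/3}(1/\epsilon))$ products.

**Proof:** We have $v(y)=-\min_ib_i^Ty$ and $f^*\le-\beta(B)$. If $\beta(B)>\epsilon$, a solution $y$ of the task therefore satisfies $\min_ib_i^Ty>0$. So does $y/2$, which lies in the unit ball.

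For (a), let the solver put multiplier one on the first active constraint. Each subproblem can then be simulated by two queries of the kind in Lemma 2.1(a), and the claim follows.

For (b), take the smallest $m$ and $n$ allowed in Lemma 2.1(b). The bound on $\beta(B)$ is then of order $k^{-3/2}(\ln k)^{-1/2}$. Choose the largest $k$ for which it exceeds $\epsilon$. $\square$

### 2.1 Significance for feasibility restoration

Every subproblem of $(P_B)$ is strictly feasible, and its constraint multipliers sum to one. The restoration of [5] is therefore never called, and Lemma 2.2(a) applies to that algorithm. It also applies to every deterministic bundle or level method built on the same cuts.

A better master problem alone thus cannot improve on $\epsilon^{-2}$. The cuts must change even where the subproblem is feasible, and the method below uses a restoration problem at every iteration.

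## 3 Monotone Restoration & Benders Decomposition

Each constraint is given its own relaxation, and violations beyond it are penalized exponentially. When a violation becomes large, the relaxation and the weight of that constraint are raised together, in a way which lowers a merit function. The weights never decrease during a phase, yet their sum stays bounded until the last step. The curvature which matters to the master problem is then dominated by an increasing matrix of bounded trace, and the master can learn this matrix as it goes.

Several ingredients come from earlier work.

- Exponential penalties go back to [8], and the contraction of $X$ used below is as in [3]. The growing weights resemble width reduction [2].
- The master is an accelerated level method [9, 10] with a regularized Steiner point as its centre. The stability of Steiner points under cuts was established in [1] and brought to level methods in [11, 13]; see also [12]. The acceptance of short moves only follows Loginov et al. [11].
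- Learning a matrix from rejected steps is used in [6]. Symmetric rank one updates serve this purpose for quadratics in [11], following work of Ouyang.

The gains in [11, 12, 13] come from the shape of a fixed domain such as the $l_1$ ball. Here $Y$ is arbitrary, and it is the restoration which supplies a suitable geometry.

Translate and scale $y$ so that $0\in Y$ and $D=1$. This replaces $G$ by $GD$ and $H$ by $HD^2$. The scaling is undone in Theorem 3.1.

**Parameters.** The method works in phases. A phase starts from a feasible point of value $U$ and a lower bound $L<U$. Set

$$
\gamma=\frac{U-L}{8},\qquad \mu=\frac{\gamma\sigma}{2\Delta(3+\ln m)},\qquad \alpha=\frac1T, \tag{2}
$$

where $T$ is the least integer with

$$
T\ge64,\qquad \mu T^{3/2}\ge30\,G\sqrt{\ln T},\qquad \gamma T^2\ge 2H. \tag{3}
$$

Note that $\ln T\ge4$.

**The restoration problem.** Define

$$
h(r,s)=\begin{cases}e^s, & r\le s,\\ e^r-e^s(r-s), & r\ge s.\end{cases}
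$$

This function is convex and nondecreasing in $r$, with derivative $h_r(r,s)=\max(0,e^r-e^s)$. In particular $h(r,s)\ge e^s$. For $r\ge s+2$ we have $\partial h/\partial s=e^s(1-(r-s))\le-e^s$. Integration gives

$$
h(r,s')\le h(r,s)-(e^{s'}-e^s)\qquad\text{for } s'=\max(s,r-2). \tag{4}
$$

For a vector $s\ge0$ in $\mathbb R^m$ let

$$
F_s(w)=f(w)+\frac\gamma m\sum_{i=1}^m\Big(h\big(c_i(w)/\mu,\,s_i\big)-e^{s_i}\Big).
$$

Then $F_s$ is convex and continuously differentiable. It satisfies $F_s\ge f$, with equality at feasible points.

Given a current point $\bar w=(\bar x,\bar y)\in W$ and a master point $z\in Y$, fix the complicating variables at $\hat y=(1-\alpha)\bar y+\alpha z$ and consider

$$
(R)\quad\begin{cases}\underset{x}{\text{minimize}} & F_s(x,\hat y)\\ \text{subject to} & x\in X_\alpha:=(1-\alpha)\bar x+\alpha X.\end{cases}
$$

This problem always has a solution $x^+$. That solution also minimizes $f(\cdot,\hat y)$ over $X_\alpha$ subject to the relaxed constraints $c_i(x,\hat y)\le\max(\mu s_i,c_i(x^+,\hat y))$. So $(R)$ is a restoration in the spirit of [5], in which the solver helps to choose the relaxation.

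An exact solution is not required. It is enough that $x^+\in X_\alpha$ and that $w^+=(x^+,\hat y)$ satisfies

$$
\nabla_xF_s(w^+)^T(x-x^+)\ge-\alpha\gamma\qquad\forall x\in X_\alpha. \tag{5}
$$

With $g=\nabla_yF_s(w^+)$, the cut is

$$
\ell(y)=\frac{F_s(w^+)-(1-\alpha)F_s(\bar w)}{\alpha}-\gamma+g^T(y-z). \tag{6}
$$

**The master problem.** Let $K\subseteq Y$ be nonempty, compact and convex, and let $\Pi_K$ be the projection onto $K$. For a matrix $\Sigma\succeq0$ and a standard Gaussian vector $\xi\in\mathbb R^n$, define the centre

$$
\operatorname{st}(K,\Sigma)=\mathbb E\,\Pi_K(\Sigma^{1/2}\xi)\in K.
$$

An *approximate centre* is any point of $K$ within distance $\alpha$ of $\operatorname{st}(K,\Sigma)$. The matrix to be learned is built from

$$
A(w,s)=\frac1{mG^2}\sum_{i=1}^me^{s_i}\,\nabla_yc_i(w)\nabla_yc_i(w)^T.
$$

For a symmetric matrix $Z$, let $Z_+$ be the matrix obtained by replacing its negative eigenvalues by zero.

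**Benders Decomposition with Monotone Restoration**

*Initialization:* Given $\epsilon\ge0$, set $w^{\rm best}=w^0$, $U=f(w^0)$ and $L=L^0$.

**WHILE** $U-L>\epsilon$, carry out the following phase.

Compute $\gamma,\mu,T,\alpha$ from (2) and (3). Set $\bar w=w^{\rm best}$, $s=0$, $K=Y$, $M=A(\bar w,s)$ and $\Sigma=0$.

**REPEAT** steps 1–5 **UNTIL** the phase ends.

1. Choose an approximate centre $z$ of $(K,\Sigma)$. Solve $(R)$ to the accuracy (5) and form the cut (6).
2. Replace $K$ by $\{y\in K:\ell(y)\le U-5\gamma\}$. **IF** $K=\emptyset$, set $L=U-5\gamma$ and end the phase.
3. Choose an approximate centre $z'$ of $(K,\Sigma)$ and put $d=z'-z$. Go to step 4 if
$$\|d\|^2\le\frac4T\quad\text{and}\quad d^TMd\le\frac{37\ln T}{T^2}, \tag{7}$$
and to step 5 otherwise.
4. *Serious step.* Set $\bar w=(x^+,\hat y+\alpha d)$, and then $s_i=\max(s_i,\,c_i(\bar w)/\mu-2)$ for all $i$.
   - **IF** $f(\bar w)\le U-\gamma$, let $\nu=\max(0,\max_ic_i(\bar w))$. Set $w^{\rm best}=(\sigma\bar w+\nu w^0)/(\sigma+\nu)$ and $U=f(w^{\rm best})$, and end the phase.
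   - **ELSE** set $M=M+(A(\bar w,s)-M)_+$ and return to step 1.
5. *Null step.* Let $V=M-\Sigma$. **IF** $d^TVd>0$, set $\Sigma=\Sigma+Vdd^TV/(d^TVd)$. Return to step 1.

Within a phase, $M$ and $\Sigma$ are nondecreasing in the semidefinite order, and at the start of every iteration

$$
A(\bar w,s)\preceq M,\qquad 0\preceq\Sigma\preceq M. \tag{8}
$$

The first relation follows from $Z_+\succeq Z$. The second is preserved by step 5 because $Vdd^TV\preceq(d^TVd)V$ for $V\succeq0$, by the Cauchy–Schwarz inequality.

The lemmas below concern a single phase, and $U$ and $L$ denote the bounds at its start. The first shows that the cuts are valid.

**Lemma 3.1** Every cut (6) satisfies $\ell(y)\le f(x,y)$ for all feasible points $(x,y)$ of $(P)$.

**Proof:** Let $w=(x,y)$ be feasible and put $w_\alpha=(1-\alpha)\bar w+\alpha w$. The $x$ part of $w_\alpha$ lies in $X_\alpha$, and its $y$ part is $\hat y+\alpha(y-z)$. Convexity and (5) give

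$$
F_s(w^+)-\alpha\gamma+\alpha g^T(y-z)\le F_s(w_\alpha)\le(1-\alpha)F_s(\bar w)+\alpha f(w).
$$

Rearranging proves the claim. $\square$

Progress in the serious steps is measured by

$$
\Psi(w,s)=\frac{f(w)-U}{\gamma}+\frac1m\sum_ih\big(c_i(w)/\mu,s_i\big)=\frac{F_s(w)-U}{\gamma}+\pi(s),
$$

where $\pi(s)=\frac1m\sum_ie^{s_i}\ge1$ is the mean weight.

**Lemma 3.2** Suppose that a serious step leads from $(\bar w,s)$ to $(w',s')$, and that $f(\bar w)>U-\gamma$ and $\pi(s)\le2$. Then

$$\Psi(w',s')\le\Psi(\bar w,s)-\alpha.$$

**Proof:** We have $\ell(z')\le U-5\gamma$ and $F_s(\bar w)>U-\gamma$. Hence (6) gives

$$
F_s(w^+)+\alpha g^Td=F_s(\bar w)+\alpha\big(\ell(z')+\gamma-F_s(\bar w)\big)\le F_s(\bar w)-3\alpha\gamma,
$$

that is,

$$
\Psi(w^+,s)+\frac\alpha\gamma g^Td\le\Psi(\bar w,s)-3\alpha. \tag{9}
$$

It remains to bound the error of the linearization between $w^+$ and $w'=w^+ +(0,\alpha d)$. For the objective, (7) and (3) imply $\frac12H\alpha^2\|d\|^2\le\alpha\gamma$, so

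$$
f(w')\le f(w^+)+\alpha\nabla_yf(w^+)^Td+\alpha\gamma. \tag{10}
$$

For the constraints put $r_i=c_i(w^+)/\mu$, $r_i'=c_i(w')/\mu$, $\rho_i=r_i'-r_i$ and $\delta=1/30$. By (7) and (3),

$$\frac{\alpha G\|d\|}{\mu}\le\frac{2G}{\mu T^{3/2}}\le\delta.$$

The point $\bar w$ and the segment $[w^+,w']$ lie in $(1-\alpha)\bar w+\alpha W$. By (1), any two values of $\nabla_yc_i$ on this set differ by at most $\alpha G$. Integrating along the segment gives

$$
|\rho_i|\le\delta,\qquad\Big|\rho_i-\frac\alpha\mu\nabla_yc_i(w)^Td\Big|\le\alpha\delta\quad\text{for } w\in\{w^+,\bar w\}. \tag{11}
$$

Between $r_i$ and $r_i'$, both $h_r(\cdot,s_i)$ and its Lipschitz constant are at most $e^{r_i'+\delta}$. Since $r_i'\le s_i'+2$, this is at most $8e^{s_i'}$. Thus (11) with $w=w^+$ yields

$$
h(r_i',s_i)\le h(r_i,s_i)+\frac\alpha\mu h_r(r_i,s_i)\nabla_yc_i(w^+)^Td+e^{s_i'}\omega_i,\qquad\omega_i:=8\Big(\alpha\delta+\frac{\rho_i^2}2\Big).
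$$

As $\omega_i\le1$, we have $e^{s_i'}\omega_i\le e^{s_i}\omega_i+(e^{s_i'}-e^{s_i})$. By (4), raising the relaxation cancels the last term, and so

$$
h(r_i',s_i')\le h(r_i,s_i)+\frac\alpha\mu h_r(r_i,s_i)\nabla_yc_i(w^+)^Td+e^{s_i}\omega_i. \tag{12}
$$

The error now involves only the old weights. Using (11) with $w=\bar w$ gives

$$\frac{\rho_i^2}{2}\le\Big(\frac\alpha\mu\nabla_yc_i(\bar w)^Td\Big)^2+\alpha^2\delta^2.$$

Together with $\pi(s)\le 2$, (8), (7) and (3), this implies

$$
\frac1m\sum_ie^{s_i}\omega_i\le8\Big(2\alpha\delta+2\alpha^2\delta^2+\frac{\alpha^2G^2}{\mu^2}d^TMd\Big)\le8\alpha\Big(\frac2{30}+\frac2{64\cdot900}+\frac{37}{900}\Big)<\alpha.
$$

Divide (10) by $\gamma$ and add the average of (12) over $i$. The result is

$$\Psi(w',s')\le\Psi(w^+,s)+\frac\alpha\gamma g^Td+2\alpha,$$

and (9) completes the proof. $\square$

**Lemma 3.3** A phase contains at most $T$ serious steps, and $\Psi(\bar w,s)\le1$ after each of them. Throughout the phase, $\operatorname{tr}\Sigma\le\operatorname{tr}M\le6$.

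**Proof:** Initially $\bar w$ is feasible, $f(\bar w)=U$ and $s=0$, so $\Psi=1$. Suppose that the phase has not ended after $j$ serious steps and that $\Psi(\bar w,s)\le1-j\alpha$. Then $f(\bar w)>U-\gamma$, and hence

$$
0\le\pi(s)-1<\Psi(\bar w,s)\le1-j\alpha.
$$

It follows that $j<T$ and $\pi(s)<2$, so Lemma 3.2 applies to the next serious step. Induction proves the first two claims.

For the trace, note that $\operatorname{tr}Z_+=\max\{\operatorname{tr}(ZQ):0\preceq Q\preceq I\}$. This is a monotone, subadditive and positively homogeneous function of $Z$.

Consider a serious step from $(\bar w,s)$ to $(w',s')$ which does not end the phase. Write $b_i=\nabla_yc_i(\bar w)$ and $b_i'=\nabla_yc_i(w')$. Since $w'-\bar w\in\alpha(W-W)$, condition (1) gives

$$
\operatorname{tr}(b_i'b_i'^T-b_ib_i^T)_+=\max_{0\preceq Q\preceq I}(b_i'+b_i)^TQ(b_i'-b_i)\le2\alpha G^2.
$$

Moreover,

$$
A(w',s')-A(\bar w,s)=\frac1{mG^2}\sum_i\Big[(e^{s_i'}-e^{s_i})b_i'b_i'^T+e^{s_i}(b_i'b_i'^T-b_ib_i^T)\Big].
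$$

By (8), the increase in $\operatorname{tr}M$ is therefore at most

$$
\operatorname{tr}\big(A(w',s')-A(\bar w,s)\big)_+\le\pi(s')-\pi(s)+4\alpha.
$$

There are fewer than $T$ such steps, and over them $\pi$ increases by less than one in total. Since $\operatorname{tr}M\le1$ initially, $\operatorname{tr}M\le1+1+4$. $\square$

The null steps are counted by means of the potential

$$
\Phi(K,\Sigma)=\mathbb E\,q_K(\Sigma^{1/2}\xi),\qquad q_K(p)=\max_{y\in K}\Big(p^Ty-\frac12\|y\|^2\Big).
$$

Part (c) of the next lemma adapts the movement estimate of [1, 11]. The quadratic term in $q_K$ is what allows $\Sigma$ to change at the small cost stated in (b).

**Lemma 3.4** Let $K'\subseteq K\subseteq Y$ be nonempty compact convex sets, and let $\Sigma'\succeq\Sigma\succeq0$.

(a) $\Phi(Y,0)=0$ and $\Phi(K,\Sigma)\ge-\frac12$.

(b) $\Phi(K,\Sigma')\le\Phi(K,\Sigma)+\frac12\operatorname{tr}(\Sigma'-\Sigma)$.

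(c) The drop $\tau=\Phi(K,\Sigma)-\Phi(K',\Sigma)$ is nonnegative. If $\tau\le1/T$ and $\operatorname{tr}\Sigma\le6$, then $d_0=\operatorname{st}(K',\Sigma)-\operatorname{st}(K,\Sigma)$ satisfies

$$
\|d_0\|^2\le\frac2T,\qquad\|\Sigma^{1/2}d_0\|\le\frac{2\sqrt{\ln T}+3}{T}.
$$

**Proof:** The first part of (a) holds because $0\in Y$. For the second, insert any fixed $y\in K$ into the maximum and use $\|y\|\le1$.

The maximum defining $q_K(p)$ is attained at $\Pi_K(p)$, so $\nabla q_K=\Pi_K$. Projections are nonexpansive, and hence

$$q_K(p+p')\le q_K(p)+\Pi_K(p)^Tp'+\tfrac12\|p'\|^2.$$

Take $p$ and $p'$ to be independent centred Gaussian vectors with covariances $\Sigma$ and $\Sigma'-\Sigma$. Taking expectations proves (b).

For (c) let $p=\Sigma^{1/2}\xi$ and $\varphi(\xi)=q_K(p)-q_{K'}(p)$, so that $\mathbb E\varphi=\tau$. We have

$$
\tfrac12\|\Pi_K(p)-\Pi_{K'}(p)\|^2\le\varphi(\xi)\le\|p\|+\tfrac12.
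$$

The left inequality follows from strong concavity and $\Pi_{K'}(p)\in K$. The right one holds because $Y$ contains $0$ and has diameter at most one. Thus $\tau\ge0$, Jensen's inequality gives $\|d_0\|^2\le2\tau$, and $(\mathbb E\varphi^2)^{1/2}\le\sqrt6+\frac12\le3$.

The function $\varphi$ is Lipschitz, so Gaussian integration by parts gives

$$\mathbb E[\xi\varphi]=\mathbb E\nabla\varphi=-\Sigma^{1/2}d_0.$$

Let $u$ be a unit vector, let $t\ge0$ and put $\zeta=\max(0,|u^T\xi|-t)$. Then

$$
\mathbb E\zeta^2=\frac2{\sqrt{2\pi}}\int_0^\infty a^2e^{-(a+t)^2/2}\,da\le e^{-t^2/2}.
$$

Since $\varphi\ge0$, the Cauchy–Schwarz inequality yields

$$
|u^T\Sigma^{1/2}d_0|\le\mathbb E[(t+\zeta)\varphi]\le t\tau+3e^{-t^2/4}.
$$

Now take $t=2\sqrt{\ln T}$. $\square$

**Lemma 3.5** A phase ends after at most $11T$ iterations.

**Proof:** The counts below apply to any finite initial part of the phase.

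By Lemmas 3.3 and 3.4(b), the updates of $\Sigma$ raise $\Phi$ by at most $3$ in total. By Lemma 3.4(a), the drops $\tau$ caused by those cuts which leave $K$ nonempty then sum to at most $7/2$. Hence at most $7T/2$ null steps have $\tau>1/T$.

Consider a null step with $\tau\le1/T$. The computed $d$ is within $2/T$ of $d_0$, so Lemma 3.4(c) and $T\ge64$ give

$$
\|d\|\le\sqrt{\frac2T}+\frac2T\le\frac2{\sqrt T},\qquad\|\Sigma^{1/2}d\|\le\frac{2\sqrt{\ln T}+3+2\sqrt6}{T}\le\frac{6\sqrt{\ln T}}T.
$$

It is therefore the second test in (7) which fails, and $d^TVd>(37-36)\ln T/T^2\ge4/T^2$. Step 5 then raises $\operatorname{tr}\Sigma$ by

$$
\frac{\|Vd\|^2}{d^TVd}\ge\frac{d^TVd}{\|d\|^2}>\frac1T.
$$

By Lemma 3.3 this happens at most $6T$ times.

There are at most $T$ serious steps, and at most one iteration makes $K$ empty. The total is at most $10.5\,T+1\le11T$. $\square$

**Lemma 3.6** At the end of a phase $w^{\rm best}$ is feasible, the lower bound is valid, and the gap is at most $\frac{15}{16}(U-L)$.

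**Proof:** Suppose that the phase ends with $K=\emptyset$. By Lemma 3.1 no feasible point has value $U-5\gamma$ or less. The new lower bound is therefore valid, and the new gap is $\frac58(U-L)$.

Otherwise the phase ends with $f(\bar w)=U-a\gamma$ for some $a\ge1$. Lemma 3.3 gives $\pi(s)-a\le\Psi(\bar w,s)\le1$. Hence $s_i\le\ln m+\ln(1+a)\le\ln m+a$. The update of $s$ ensures that $c_i(\bar w)\le\mu(s_i+2)$, so

$$
\nu\le a\mu(3+\ln m)=\frac{a\gamma\sigma}{2\Delta}.
$$

By convexity, $c_i(w^{\rm best})\le(\sigma\nu-\nu\sigma)/(\sigma+\nu)=0$. Since $f(w^0)-f(\bar w)\le\Delta$, we also have

$$
f(w^{\rm best})\le f(\bar w)+\frac{\nu\Delta}\sigma\le U-\frac{a\gamma}2\le U-\frac{U-L}{16}.\qquad\square
$$

The main result follows by adding up the phases. It is stated in the original scaling.

**Theorem 3.1** Let **A1**–**A3** hold, and let $w^0$, $\sigma$, $L^0$, $D$, $G$ and $H$ be given as in Section 1. For $0<\epsilon\le\Delta$ put

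$$\kappa=\frac{GD\Delta\ln(2m)}{\sigma\epsilon}.$$

Benders Decomposition with Monotone Restoration stops with a feasible point $w^{\rm best}$ and a bound $L$ such that $L\le f^*\le f(w^{\rm best})\le L+\epsilon$. The number of subproblems which it solves is at most

$$
C\left(\kappa^{2/3}\ln^{1/3}(2+\kappa)+\sqrt{\frac{HD^2}\epsilon}+\ln\frac{2\Delta}\epsilon\right), \tag{13}
$$

where $C$ is an absolute constant.

If the method is run with $\epsilon=0$, then either it stops at an optimal solution, or both bounds converge to $f^*$ and every limit point of the feasible points $w^{\rm best}$ is optimal.

**Proof:** Let $\Gamma_0=\Delta,\Gamma_1,\dots$ be the gaps at the start of the phases. By Lemmas 3.5 and 3.6 every phase is finite, preserves feasibility and the validity of the bounds, and gives $\Gamma_{j+1}\le\frac{15}{16}\Gamma_j$. The claims for $\epsilon=0$ follow, because the feasible set is closed and $f$ is continuous.

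For $\epsilon>0$ there are $O(\ln(2\Delta/\epsilon))$ phases, each with $\Gamma_j>\epsilon$. By (2) and (3), the value of $T$ in phase $j$ is at most an absolute constant times

$$
1+\Big(\frac{\kappa\epsilon}{\Gamma_j}\Big)^{2/3}\ln^{1/3}(2+\kappa)+\sqrt{\frac{HD^2}{\Gamma_j}}.
$$

Counted backwards from the last phase, the ratios $\epsilon/\Gamma_j$ are bounded by $1,\frac{15}{16},(\frac{15}{16})^2,\dots$. Summing the two geometric series and applying Lemma 3.5 gives (13). $\square$

**Remark 3.1** No multiplier of $(S(\hat y))$ enters the proof, so the error term of [5] has no counterpart here. The ratio $\Delta/\sigma$ in (13) is the usual Slater bound on the $l_1$ norm of the multipliers of the whole problem $(P)$.

**Remark 3.2** For $(P_B)$ the gradients of the constraints are constant. Hence $M=A(\bar w,s)$ whenever $M$ is used, and this is a multiple of $B^T\operatorname{diag}(e^{s_i})B$. An iteration needs only the products $B\hat y$ and $Bd$, and two products with $B^T$ to form $g$ and $Md$.

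With exact centres the method is deterministic, so Lemma 2.2(b) applies to it. On the instances of that lemma, (13) is $O(\epsilon^{-2/3}\ln(1/\epsilon))$. The exponent $2/3$ is thus optimal in this class of methods. The lower bound says nothing about methods which read all of $B$.

### 3.1 Relevance to block-structured problems

Suppose that $X=\prod_jX_j$, that $f=\sum_jf_j(x_j,y)$, and that each constraint involves only one block $x_j$. The penalty in $F_s$ is a sum over the constraints and $X_\alpha$ is a product, so $(R)$ splits into independent problems. The tolerance in (5) can be shared among them.

Each block may also keep its own part $M_j$ of $M$, updated as in step 4 from its own terms of $A(\bar w,s)$. The sum $M=\sum_jM_j$ is nondecreasing and satisfies (8). The trace estimate of Lemma 3.3 holds term by term, so Theorem 3.1 is unchanged.

In this form a block sends only two vectors of length $n$ and a few scalars per iteration. The vectors are its contributions to $g$ and to $Md$.

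### 3.2 Further discussion

#### 3.2.1 Problems without a known interior point

The same method can find $w^0$, and it can also dispense with **A3**. Scale the problem so that $D=1$, $0\le f\le1$ and $|c_i|\le1$ on $W$. For $\theta\in[0,1]$ consider

$$
(P_\theta)\quad\begin{cases}\underset{w,u}{\text{minimize}} & \theta f(w)+(1-\theta)u\\ \text{subject to} & c_i(w)\le u,\quad i=1,\dots,m\\ & w\in W,\ u\in[-1,2].\end{cases}
$$

Treating $u$ as one more complicating variable preserves the block structure. Any point with $u=2$ is strictly feasible with margin one, and $L^0=-1$ is valid. By Theorem 3.1, a gap of $\epsilon\le1$ is reached within $N(\epsilon)$ subproblems, where $N(\epsilon)$ denotes (13) with $(G,D,\Delta,\sigma)$ replaced by $(G+1,4,3,1)$.

**Corollary 3.1** Let **A1** and **A2** hold, with the scaling above.

(a) Suppose that $\sigma^*:=\max_W\min_i(-c_i)>0$. Then a point with $c_i\le-\sigma^*/2$ for all $i$ can be found with $N(\sigma^*/2)$ subproblems, without knowledge of $\sigma^*$.

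(b) Let $0<\epsilon\le1$. With no constraint qualification, $(2+\lceil\log_2(4/\epsilon)\rceil)N(\epsilon/2)$ subproblems suffice either to prove that $(P)$ is infeasible or to find $w\in W$ with $\max_ic_i(w)\le\epsilon$ and $f(w)\le f^*+\epsilon$. Here $f^*=+\infty$ if $(P)$ is infeasible.

**Proof:** (a) The optimal value of $(P_0)$ is $-\sigma^*$, so $L\le-\sigma^*$ throughout its solution. Stop as soon as $U\le L/2$. The best point then has $c_i\le U\le-\sigma^*/2$. The test is met at the latest when $U-L\le\sigma^*/2$, because $\sigma^*/2\le-L/2$.

(b) Let $(w_\theta,u_\theta)$ be the point obtained by solving $(P_\theta)$ to gap $\epsilon/2$. If $(P)$ is feasible, the optimal value of $(P_\theta)$ is at most $\theta f^*$, and so

$$
\theta(f(w_\theta)-f^*)+(1-\theta)u_\theta\le\epsilon/2. \tag{14}
$$

Thus $u_0>\epsilon$ proves infeasibility. If $u_1\le\epsilon$, then $w_1$ is the required point.

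Otherwise bisect $[0,1]$, keeping end points $a<b$ with $u_a\le\epsilon<u_b$, until $b-a\le\epsilon/4$. Let $(w,u)$ be the convex combination of $(w_a,u_a)$ and $(w_b,u_b)$ with $u=\epsilon$. Then $c_i(w)\le\epsilon$ for all $i$.

It remains to bound $f(w)$ when $(P)$ is feasible. Since $f(w_a)-f^*-u_a\le2$, inequality (14) shows that both end points satisfy $b(f-f^*)+(1-b)u\le\epsilon$. By convexity so does $(w,u)$. As $u=\epsilon$ and $b>0$, this gives $f(w)-f^*\le\epsilon$. $\square$

#### 3.2.2 Cost of the master problem

An approximate centre can be computed by averaging $J$ independent samples of $\Pi_K(\Sigma^{1/2}\xi)$. The average lies in $K$ and has mean square error at most $1/J$. By the bounded differences inequality, $J=O(T^2\ln(2/p))$ samples give accuracy $1/T$ with probability at least $1-p$. An inaccurate centre can affect the number of null steps, but not the feasibility of $w^{\rm best}$ or the validity of $L$.

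Each sample is a convex QP in $y$ alone and needs no evaluation of $f$ or $c$. Even so, this master is far more expensive than the single LP of [5]. Theorem 3.1 bounds the number of subproblem solves and communication rounds, and makes no claim about total running time. It is of most interest when $n$ is large, since for small $n$ centre-of-gravity methods already achieve a logarithmic dependence on $1/\epsilon$.
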